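# Cheapest and inverse arborescences in $O(m\log\log n+n\log^{4/5+o(1)}n)$ expected time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Arborescence; Inverse combinatorial optimization; Shortest paths; Randomized algorithm

**Abstract.** In 1986, Gabow, Galil, Spencer and Tarjan showed that a cheapest spanning arborescence of a digraph with $n$ nodes, $m$ edges and real costs can be found in $O(m+n\log n)$ time. We give a randomized algorithm that is always correct and runs in expected time $O(m\log\log n+n\log^{4/5+o(1)}n)$. Costs are only added, subtracted and compared. The bound is $o(n\log n)$ throughout the range $m=o(n\log n/\log\log n)$. We prove the same bound for the inverse arborescence problem with non-negative costs and unweighted $\ell_1$-deviation, for which Frank and Hajdu gave an $O(mn)$ algorithm. It also holds for single-source shortest paths in digraphs with non-negative real lengths.

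## 1. Introduction

Let $D=(V,A)$ be a digraph with $n$ nodes and $m$ edges in which every node is reachable from a root $r_0$. An **$r_0$-arborescence** is a spanning tree of $D$ whose edges point away from $r_0$. Chu and Liu [3] and Edmonds [7] showed how to find a cheapest one. In 1986, Gabow, Galil, Spencer and Tarjan [16] implemented their method in $O(m+n\log n)$ time. We know of no better published bound for real costs. For integer costs on a word RAM, see Mendelson, Tarjan, Thorup and Zwick [20].

The input of the **inverse arborescence problem** is an $r_0$-arborescence $F_0$ and a cost-function $w_0\ge 0$. One looks for a cost-function $w$ that makes $F_0$ cheapest and minimizes $\sum[|w(a)-w_0(a)|:a\in A]$. Hu and Liu [18] solved it in strongly polynomial time. Frank and Hajdu [10] found a min–max formula and an $O(mn)$ algorithm, and Frank and Horváth [11] later simplified the formula.

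In [10], shortest paths, cheapest arborescences and the inverse problem appear as three cases of Frank's two-phase greedy algorithm for kernel systems [9]. Its first phase, which goes back to Fulkerson [15], lists nested sets. This alone takes $\Omega(n\log n)$ comparisons (Remark 6.3). We ask whether the three problems themselves need that much time.

For shortest paths in sufficiently sparse digraphs they do not. Duan, Mao, Mao, Shu and Yin [4] obtained $O(m\log^{2/3}n)$ time. Duan, Mao, Shu and Yin [6] improved this to $O(m\sqrt{\log n}+\sqrt{mn\log n\log\log n})$, and Grishin and Zabokritskiy [17] refined the doubly logarithmic factors. The bounds of [4] and [6] charge a power of $\log n$ to every edge. They therefore give no gain over Dijkstra's algorithm with Fibonacci heaps [14] once $m\ge n\sqrt{\log n}$.

We solve all three problems in expected time
$$O\big(m\log\log n+n\log^{4/5}n\,(\log\log n)^{O(1)}\big) \tag{1.1}$$
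(Corollary 4.5, Theorems 5.2 and 6.2). This improves on [16] whenever $m=o(n\log n/\log\log n)$. For $m\ge n\log n$ the bound of [16] is already linear. For shortest paths, (1.1) is smaller than the bound of [6] when $m\ge n\log^{3/10+\varepsilon}n$, and larger when $m=O(n)$.

The main step is an algorithm that grows a shortest-path ball in time governed by the part of the digraph that can afterwards be contracted or deleted (Theorem 3.1). Its recursion with bounds and budgets, its small local searches, and the device of charging an edge at only one level come from [4,6]. Grouping nodes around a random sample was used for undirected graphs in [5].

What is new is the way in which edges are made cheap. A node that keeps losing out-neighbors is grouped with a sampled out-neighbor, as a bet that this neighbor will be finished no later than the node itself. The expected number of bets that a node loses is bounded independently of its degree (Lemma 4.3).

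Computing arborescences by logarithmically many rounds of shortest-path computations is an idea of Lovász [19]; see also Fischer and Oshman [8]. We arrange the rounds so that together they cost little more than one.

### 1.1. Terminology and notation

We follow the notation of [10]. The number of edges of $L\subseteq A$ entering $Z\subseteq V$ is $\varrho_L(Z)$. The set $L$ **covers** a family $\mathcal F$ if $\varrho_L(Z)\ge1$ for all $Z\in\mathcal F$. A tilde denotes summation, as in $\tilde c(L)$. We assume that no edge enters $r_0$.

Adding, subtracting or comparing two costs takes unit time. So do the usual operations on $O(\log n)$-bit integers and the drawing of a random such integer. We put $\lambda:=\lceil\log_2 n\rceil$ and assume that $\lambda$ exceeds a suitable constant.

## 2. Known results

### 2.1. Dual solutions and the inverse problem

A function $y\ge0$ on a family $\mathcal F$ is **$c$-feasible** if $\sum[y(Z):a\text{ enters }Z]\le c(a)$ for every edge $a$. In that case $\tilde y(\mathcal F)\le\tilde c(L)$ for every cover $L$ of $\mathcal F$. When $\mathcal F$ consists of all non-empty subsets of $V-r_0$, we call $y$ a **dual solution**.

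Let $\mathcal F_0:=\{Z\subseteq V-r_0:\varrho_{F_0}(Z)=1\}$. Its members are the node-sets of the subtrees of $F_0$ that avoid $r_0$.

**Theorem 2.1** (Frank and Hajdu [10, Theorem 5.2 and Corollary 5.4]). *Let $y$ be a $w_0$-feasible function on $\mathcal F_0$, and let $L$ be a cover of $\mathcal F_0$ with $\tilde y(\mathcal F_0)=\tilde w_0(L)$. Put $w^*(f):=\sum[y(Z):f\text{ enters }Z]$ for $f\in F_0$, and $w^*:=w_0$ on the other edges. Then $w^*$ is an optimal solution of the inverse problem, with deviation $\tilde w_0(F_0)-\tilde w_0(L)$.* ■

### 2.2. Data structures

**Theorem 2.2.** *(a)* (Frederickson [12]) *The $i$ smallest elements of a heap-ordered tree of bounded degree can be found in $O(i)$ time.*

*(b)* (Sandlund and Zhang [21]) *There is a heap in which insertion and decreasing a key take $O(1)$ amortized time. If it has $Q$ elements, then finding its $i$ smallest elements, or deleting $i$ given elements, takes $O(i+i\log(Q/i))$ amortized time.* ■

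The next result is the theorem on path products in trees, applied to the operation of set union.

**Theorem 2.3** (Alon and Schieber [1]). *For a tree on $n$ nodes, one can construct in $O(n\log\lambda)$ time a sequence of $O(n\log\lambda)$ node-sets, each given as a singleton or as the union of two earlier ones. For any two nodes, one can then find in constant time $O(1)$ of these sets whose union is the node-set of the path between them.* ■

## 3. Algorithm for the nearest terminal

### 3.1. The problem

Let $H$ be a digraph with at most $2^{3\lambda}$ nodes and non-negative edge-lengths. Loops and parallel edges are allowed. Some nodes are **terminals**, and no edge leaves them. At least one terminal is reachable from a non-terminal source $s$.

The edges are numbered. The edges leaving a node form a list of at most $\lambda^3$ elements, ordered by length and then by number. The digraph is accessed only by reading these lists from the front. Reading an edge, and testing whether its head is a terminal, may take $O(\log\lambda)$ amortized time.

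The **key** of a walk from $s$ is the triple (length, number of edges, serial number of the last edge). The empty walk has key $(0,0,0)$. Keys are compared lexicographically. A key determines the last node of its walk, and we call it a key **at** that node. If $\sigma$ is a key at $v$ and $e$ leaves $v$, then $\sigma+e$ is the key of the extended walk. It exceeds $\sigma$, is monotone in $\sigma$, and increases along the list of $v$.

Let $d(v)$ be the smallest key at $v$. Tracing back last edges gives a path $P_v$ from $s$ to $v$, whose initial segment ending at $y$ has key $d(y)$. Let $\tau$ be the terminal with the smallest $d(\tau)$, and put
$$U:=\{v:d(v)<d(\tau)\}.$$
An edge is **redundant** if it becomes parallel to an earlier edge of the same list when $U$ is shrunk to one node.

**Theorem 3.1.** *There is an always correct randomized algorithm that finds $\tau$, $U$ and the values of $d$ on $U+\tau$ in expected time*
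$$O\big(|U|\,\lambda^{4/5}\log^3\lambda+\rho\log\lambda\big),$$
*where $\rho$ is the expected number of redundant edges that it reads.*

The proof occupies this section and the next. Its parameters are
$$k:=\lceil\lambda^{1/5}\rceil,\quad K:=\lceil k\ln k\rceil,\quad t:=k^3,\quad N_j:=\lambda^8\,2^{jt},\quad M_j:=N_{j-1}/\lambda^4 .$$

### 3.2. Description of the algorithm

Every node is **open** at first. It becomes **closed** when its value $d$ is determined. A global key $T$, initially $(0,0,0)$, never decreases.

An edge is **primary** if no earlier edge of its list has the same head. To **fetch** the next edge of $v$ after a given position means to find the first primary edge after that position whose head is open. The **stream** of a closed node $v$ is the sequence of keys $d(v)+e$, where the edges $e$ are fetched one at a time from the beginning of its list. A **bundle** merges at most $t$ streams in increasing order by means of a binary heap.

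The algorithm is recursive. A call has a level $j$, a bound $B$, and a list $S$ of keys that are at most $B$. The calls that it makes directly are its **children**.

**Probes.** A call of positive level may have one **probe** rooted at each node $u$. This is an interruptible run of Dijkstra's algorithm from $u$. It has a **label**, which is a key at $u$, and a tree, initially $\{u\}$. Each tree node holds at most one **candidate** edge. The first candidate of a node is fetched when the node joins the tree, provided that the node is open. The **value** of a tree node or candidate is the current label extended along the tree.

A step of the probe takes the candidate $vx$ of smallest value. If $x$ is not in the tree, it joins through $vx$, even if it has meanwhile been closed. If $v$ is open, its next edge is fetched as its new candidate.

The probe is **full** when its tree has $K$ nodes or contains a terminal. A full probe makes no more steps. The value of its last node, which is the largest value of a tree node, is its **alarm**.

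To **offer** a key $\sigma$ at $u$, do nothing if $u$ is closed. Otherwise create the probe of $u$ with label $\sigma$, or replace its label by $\sigma$ if $\sigma$ is smaller. Then make steps until the probe is full or has no candidate of value at most $B$. Values are stored relative to the label, so changing the label takes constant time and preserves their order.

**Closing.** A node $x$ is closed only by means of a key $\sigma\le T$ at $x$. If $x$ is not a terminal, we take for $d(x)$ the minimum of $\sigma$ and the values of $x$ in all existing probes. If $x$ is a terminal, we output it with its key instead, close all open tree nodes of value less than $T$, and **halt**.

**A call of level 0.** Put $S$ in a binary heap. Repeatedly remove the smallest key $\sigma$, as long as $\sigma\le B$, and set $T:=\max(T,\sigma)$. If the node of $\sigma$ is open, close it and merge its stream into the heap. Stop when $N_0$ nodes have been closed. If the keys that are at most $B$ run out first, set $T:=\max(T,B)$; the call is then **complete**.

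**A call of level $j\ge1$.** The **queue** of the call has two kinds of items. The first are its full probes that have an open tree node, keyed by their alarms. The second are its bundles whose next key is at most $B$, keyed by that key. Items are numbered in order of first arrival, and ties are broken by these numbers.

1. Offer the keys of $S$.
2. Repeat the following while $T<B$, the queue is non-empty, and fewer than $N_j$ nodes have been closed during the call.
   - **(a)** Select the $M_j$ smallest items, or all items if there are fewer, and list them by number. Let $B'$ be the largest selected key if $M_j$ items were selected, and let $B':=B$ otherwise. Form $S'$ from the values of the open tree nodes of the selected probes, together with all keys at most $B'$ of the selected bundles. The latter keys are removed from their bundles.
   - **(b)** Make a call of level $j-1$ with $S'$ and $B'$.
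   - **(c)** Offer the keys removed in (a). Start new streams for all nodes closed during (b), and group them into bundles of $t$ streams, one bundle possibly smaller. Then **tap** each new or selected bundle: remove and offer its next $t$ keys, stopping early if it has no further key at most $B$.
3. If the queue is empty, set $T:=\max(T,B)$.
4. Close every open node that has value at most $T$ in a probe of this call. Discard the probes and bundles of the call.

The call is **complete** if it ends with $T\ge B$. At every level, a complete call closes the nodes of all keys in $S$. A call that ends without being complete has closed at least $N_j$ nodes.

We start with a call of level 0, with $S=\{(0,0,0)\}$ and $B=\infty$. Whenever the topmost call ends, we regard it as the first child of a new call one level higher. The new call has $S=\emptyset$ and $B=\infty$, and starts at Step 2(c).

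### 3.3. Correctness

A non-terminal node $x$ is **recorded** in a probe if it is a tree node of value $d(x)$. A key $d(y)$ **leads to** $x$ if $y$ lies on $P_x$ and all nodes of $P_x$ from $y$ to $x$ are open.

**Claim 3.2.** *Suppose that the label of a probe leads to $x$. If the probe is not full and $d(x)<B$, or if it is full and its alarm exceeds $d(x)$, then $x$ is recorded in it.*

**Proof.** In both cases every candidate has value greater than $d(x)$. We go along $P_x$ from the root of the probe. Suppose that $v$ is a tree node of value $d(v)$, and let $e=vx'$ be the next edge of $P_x$.

The edge $e$ is primary and both its ends have always been open, so the candidates of $v$ have not skipped it. They have not stopped at or before $e$ either, since such a candidate would have value at most $d(x)$. Thus $e$ has been taken. Candidates are taken in increasing order, so $x'$ is a tree node of value at most $d(v)+e=d(x')$. Values are keys of walks, and hence equality holds.

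Finally, $x$ is not a terminal, for otherwise the probe would be full with alarm $d(x)$. ■

**Lemma 3.3.** *The algorithm halts. It outputs $\tau$, closes exactly the nodes of $U$, and determines $d$ correctly on $U+\tau$.*

**Proof.** Say that a key is **pending** in a call if it is an unprocessed member of $S$, or the label of a probe of the call, or is still to come in a stream of the call. We maintain two properties.

**(A)** Every open node $x$ with $d(x)<T$ is recorded in an existing probe.

**(B)** At the start of a call, and at each test of its loop, every open node $x$ with $d(x)<B$ is recorded in a probe of a proper ancestor of the call, or some pending key leads to $x$.

Both hold initially. Property (A) makes closing correct: either $d(x)<T$ and $x$ is recorded, or $d(x)=\sigma=T$.

One pass of a loop preserves (B). Indeed, let $d(y)$ be pending and lead to $x$ before the pass, and suppose that $x$ stays open. If no node of $P_x$ from $y$ on is closed during the pass, then $d(y)$ remains pending. Otherwise let $z$ be the last such node. The call starts a stream for $z$, and this stream contains the key of the successor of $z$ on $P_x$. The same argument gives (B) for a new topmost call.

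Next we check (B) for a child. Let $d(x)<B'$, and let a key pending in the parent lead to $x$. If this key is in a bundle, then the bundle is selected and the key is in $S'$. If it is the label of a selected probe, it is again in $S'$. Otherwise it labels a probe that is not full or has alarm at least $B'$, and Claim 3.2 shows that $x$ is recorded there.

Raising $T$ preserves (A). At level 0, no pending key is smaller than the new value of $T$, so (B) applies. In Step 3, no stream has a key at most $B$ and no probe with an open root is full, so (B) and Claim 3.2 apply. Discarding probes also preserves (A), because of the closings in Step 4.

Terminals are never recorded, so (A) gives $T\le d(\tau)$ at all times. In particular, no topmost call is complete. Every pass of a loop closes a node or uses up a key, and hence the algorithm halts. At that moment there is a key $\sigma\le T$ at a terminal, so $\sigma=T=d(\tau)$. All closed nodes lie in $U$, and by (A) the last step closes the rest of $U$. ■

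## 4. Efficient realization of the algorithm

The number of levels is at most $b=O(\lambda/t)=O(k^2)$, since a call of level $j+1$ exists only after $N_j$ nodes have been closed. Let $q$ be the number of edges read that are not primary or have their head in $U$.

For each node, we keep the heads and the primary edges read so far in balanced search trees. An edge is dropped from the tree of primary edges when its head is found to be closed. A fetch then takes $O(\log\lambda)$ time, apart from a total of $O(q\log\lambda)$. Data that a call attaches to a node are kept on a stack at that node.

If the algorithm halts in its first call, it takes $O((|U|+q)\log\lambda)$ time. In the following lemmas we may therefore assume that $|U|\ge\lambda^8$.

### 4.1. Work outside the queues

**Claim 4.1.** *A call of level $j$ has $|S|\le N_j$ and closes at most $\lambda^5N_j$ nodes. At most $5\lambda^3N_j$ different items enter its queue.*

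**Proof.** A selected item contributes at most $t\lambda^3\le\lambda^4$ keys, which gives the first bound. For the others, use induction on $j$; level 0 is clear. The children close at most $N_j+\lambda^5N_{j-1}\le2N_j$ nodes. Hence there are at most $2N_j$ bundles and at most $N_j+2\lambda^3N_j$ probes. Step 4 closes at most $K$ nodes per probe. ■

**Lemma 4.2.** *The total number $\Pi$ of probes is $O(b|U|)$. Bundles are selected for complete children at most $q/t$ times. The work outside the queues takes $O((bK^2|U|+q)\log\lambda)$ time.*

**Proof.** Calls interrupted by the halt count as incomplete, and the nodes closed at the halt count as closed during them. Let $W$ be the sum of the numbers $N_j$ over all incomplete calls except the final topmost one. The finished calls of one level close disjoint sets. The interrupted calls contribute at most $2|U|$, because the previous topmost call reached its budget. Thus $W=O(b|U|)$.

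Consider a key removed from a bundle of a call $X$. Call it **used** if it is passed to a complete child, or if it is tapped and the bundle is next selected for a complete child. In the second case the key is smaller than $T$ when that child ends. So in both cases the head of its edge is closed during $X$.

The tail of this edge was closed during a finished child of $X$, and the head was still open after that child. These facts determine $X$. Therefore the number of used keys is at most $\min(q,\lambda^3|U|)$. Every selection of a bundle is preceded by a tap of exactly $t$ keys, and the second assertion follows.

Let $C$ be the number of calls. There are at most $b|U|/t+C$ bundles. A removed key that is not used either belongs to the last tap of its bundle, or is passed to an incomplete child, or belongs to the tap preceding a selection for an incomplete child. So there are at most $b|U|+tC+2W$ such keys.

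If the root of a probe is not closed during its call, then its label is an unused key or an input key of an incomplete call. Hence
$$\Pi\le 2b|U|+tC+3W. \tag{4.1}$$

A complete child for which fewer than $M_j$ items were selected is the last child of its parent. A probe is selected for a complete child at most once. As $M_j\ge\lambda^4$, we obtain
$$C\le b\big(1+W/\lambda^8+(\Pi+\lambda^3|U|)/\lambda^4\big).$$
Since $tb=O(\lambda)$, it follows that $tC=O(|U|+\Pi/\lambda^3)$. Now (4.1) gives $\Pi=O(b|U|)$ and $tC=O(|U|)$.

A probe fetches $O(K^2)$ edges, because the candidates taken at one node have distinct heads in the tree. The lists $S$ have total length $O(K\Pi+q+W)$. The closings inspect at most $K\Pi$ values, and $O(b|U|)$ streams are started. At level 0, at most $q+1$ stream keys are removed. Each fetch, and each handling of a key, takes $O(\log\lambda)$ time. ■

### 4.2. The queues

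**Mark** each node independently with probability $1/k$, tossing the coin when the node is first seen. The marks are used only to organize the queues. The outcome of Step 2(a) is uniquely prescribed. Therefore the calls, the probes and the order of closing do not depend on the marks.

Fix a call $X$. Every probe in its queue has an open tree node as its **host**. The host is chosen by the first applicable rule below, and is chosen again whenever it has been closed.

1. Take a terminal or an open marked node of the tree.
2. If the tree has a closed node, take the open end of a tree edge with exactly one closed end.
3. Take the root.

Suppose that a node $v$ first becomes a host in $X$ by Rule 2, through the tree edge $e$. Then $v$ is a **head host** or a **tail host** in $X$, according to which end of $e$ it is. The **anchor** of a tail host $v$ is the head of the first primary edge after $e$ in the list of $v$ whose head is open and marked. There may be none. The anchor is updated whenever it has been closed.

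The probes assigned to a host fill **bins** in order of arrival, $t$ to a bin. Bins are grouped into **packets**. The first bin of a tail host with an anchor joins a packet belonging to that anchor, and a new packet is begun for the anchor after every $t$ arrivals. Every other bin, and every bundle in the queue, is a packet by itself.

Bins and packets are binary heaps. So a packet is a heap-ordered tree of bounded degree with at most $t^2$ items. The non-empty packets are kept in the heap of Theorem 2.2(b), keyed by their smallest items.

A packet is **hit** by a child if the child closes its anchor or the host of one of its bins. When a child ends, we delete the hit packets and the selected bundles from the heap in one operation. We then reassign the affected probes and bins, and reinsert what remains.

Say that a tail host $v$ **loses** in $X$ if a child of $X$ closes $v$, while $v$ has no anchor or its anchor is still open after that child.

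We shall use the following property of every tree edge $e=vx$. When $e$ was fetched, $v$ and $x$ were open. Every earlier primary edge of $v$ with an open head had been taken by the probe. Hence
$$\text{from then on, at most } K \text{ primary edges with open heads precede } e. \tag{4.2}$$
For $v\in U$, a **survivor** of $v$ is a primary edge of $v$ whose head is open just after $v$ is closed.

**Lemma 4.3.** *For every $v\in U$, the expected number of calls in which $v$ loses is $O(K^2/k)$.*

**Proof.** For the analysis, extend the list of $v$ by infinitely many survivors whose heads are new nodes, independently marked and never closed. Then an anchor always exists. Let $g_1,g_2,\dots$ be the survivors of $v$ in list order.

The calls having a child that closes $v$ form a chain. Let $X$ be such a call, and let $Y$ be that child. Consider the tree edges of probes of $X$ that leave $v$ and whose heads are closed during earlier children of $X$. If there are none, then $v$ does not lose in $X$. Otherwise let $e_X$ be the first of them in the list of $v$. The edges $e_X$ do not depend on the marks. They are distinct for distinct calls, and none of them is a survivor.

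Let $f_1,f_2,\dots$ be the primary edges of $v$ whose heads are open when $Y$ starts. Suppose that $v$ loses in $X$. Then the edge to its anchor is a survivor $g_i=f_h$ that comes after $e_X$. By (4.2), the edges $f_{K+1},\dots,f_{h-1}$ come after the edge that made $v$ a tail host, so their heads are unmarked. For fixed $X$ and $i$, the probability of this pattern of marks is
$$\frac1k\Big(1-\frac1k\Big)^{\max(0,\,h-K-1)}. \tag{4.3}$$

Fix $i$. List the calls $X$ for which $e_X$ precedes $g_i$ as $X_1,X_2,\dots$, from the innermost outwards. When the child of $X_a$ that closes $v$ starts, the heads of $e_{X_1},\dots,e_{X_{a-1}}$ are open, since these edges are fetched later. So are the heads of $g_1,\dots,g_{i-1}$. All these edges precede $g_i$, and hence $h\ge i+a-1$ for $X_a$.

Summing (4.3) over $i$ and $a$ gives at most
$$\frac1k\sum_{h\ge1}h\Big(1-\frac1k\Big)^{\max(0,\,h-K-1)}=O\Big(\frac{(K+k)^2}{k}\Big).\qquad ■$$

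**Lemma 4.4.** *Hosts and anchors are assigned $O(K\Pi+q)$ times. The expected number of hits is*
$$O\big(b|U|/k+K^2|U|/k+(K\Pi+\mathbf E\,q)/t\big).$$

**Proof.** A probe receives at most $K$ hosts. So there are at most $K\Pi$ pairs $(v,X)$ in which $v$ is a tail host in $X$.

Suppose that the anchor of $v$ in $X$ is closed during the child $Y$. If $v$ is a tail host in $Y$ or in a descendant of $Y$, charge the update to a pair $(v,X')$ with $X'$ a highest such call. Then $X$ is the nearest proper ancestor of $X'$ in which $v$ is a tail host, so the pair is charged once. Otherwise charge the edge from $v$ to the anchor, which is counted in $q$. Then $X$ is the lowest call running at the closing of the anchor in which $v$ is a tail host, so the edge is charged once. This proves the first assertion.

A packet formed by a bin on its own is hit at most once. A packet of an anchor is hit at most once by a child that closes the anchor, and each of its other hits involves a loss. Bins that are not the first of their host, and packets that are not the first of their anchor, number $O((K\Pi+q)/t)$. Every hit not covered by this number is accounted for by one of the following events.

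- *A marked node is closed during a call.* The expected number is at most $b|U|/k$. Terminal hosts are never closed.
- *A probe gets its host by Rule 3.* Its $K$ nodes are then unmarked. The expected number is at most $(1-1/k)^K\Pi\le\Pi/k$.
- *A head host $x$ is closed by a child of $X$.* The ends of its edge $vx$ are closed during different children of $X$, so the edge determines $X$. It was fetched while $v$ was open. By (4.2), it is one of the first $K+1$ survivors of $v$. There are at most $(K+1)|U|$ such events.
- *A tail host loses.* Lemma 4.3 applies. ■

**Proof of Theorem 3.1.** In view of Lemmas 3.3 and 4.2, it remains to estimate the work on the queues.

Consider Step 2(a) with $M:=M_j$. The items are also kept in a linked list by number, which settles the case of at most $M$ items. Otherwise, for $i=\lceil M/t^2\rceil$ and its successive doublings, find the $i$ smallest packets and then the $M$ smallest items in them, using Theorem 2.2. Stop when $M$ items are found and none lies in the largest of these packets, or when all packets have been taken.

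Suppose that the selected items lie in $i^*$ packets. These are the $i^*$ smallest packets, and $M/t^2\le i^*\le M$. So there are $O(\log t)$ rounds, and $i\le2i^*$ throughout. By Claim 4.1, the heap has $2^{O(t)}M$ elements. The selection therefore takes $O(i^*t+M\log\lambda)$ time. Within this bound, we list the selected items by number, using comparison sorting if $j=1$ and radix sorting with base $M$ if $j\ge2$. Similarly, deleting $i$ packets takes $O(it)$ time plus $O(1)$ per selected item.

For a complete child, every packet containing a selected probe is hit. For incomplete children, the terms $i^*t$ sum to at most $W$. Thus selections and deletions cost $O(t)$ per hit, $O(t)$ per bundle selected for a complete child, $O(\log\lambda)$ per selected item, and $O(W)$ in addition.

An insertion or a decrease of an alarm takes $O(\log\lambda)$ time. Choosing a host takes $O(K)$ time.

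To find anchors, keep at each node another search tree for the primary edges with marked heads, and read further when it is exhausted. The extra reading is small. By (4.2), among the primary edges of $v$ with heads outside $U$, it never goes beyond the first marked one after the first $K$. So in expectation at most $K+k$ such edges are read for each of the at most $K\Pi$ tree nodes. All other edges read for this purpose are counted in $q$.

By Lemmas 4.2 and 4.4, the total expected time is
$$O\big(|U|\,(bK^2\log\lambda+bt/k+K^2t/k)+\mathbf E\,q\cdot\log\lambda\big).$$
The coefficient of $|U|$ is $O(k^4\log^3\lambda)$. In each list, all but at most one of the edges counted in $q$ are redundant. At most $|U|+K\Pi$ lists are read, so $\mathbf E\,q\le\rho+|U|+K\Pi$. ■

**Corollary 4.5.** *Single-source shortest paths in a digraph with non-negative real lengths can be computed in expected time $O(m\log\log n+n\log^{4/5}n\,(\log\log n)^3)$.*

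**Proof.** Keep only a shortest edge from each parallel class. Split each node into a chain of nodes joined by edges of length 0, each carrying at most $\lambda^2$ of its outgoing edges, and sort the lists. Add one terminal, joined from the source by an edge longer than all other edges together. Apply Theorem 3.1, with $|U|\le n+m/\lambda^2$ and $\rho=O(m)$. ■

## 5. Algorithm for cheapest arborescences

Adding a constant to all costs, we may assume that $c\ge0$. We may also assume that $D$ has no parallel edges.

### 5.1. The stages

The algorithm maintains a contraction $D'$ of $D$ with current costs $c'\ge0$. Its nodes are called **blocks**. It also maintains a branching $\Phi$ of $D'$ whose edges have current cost 0. The components of $\Phi$ are the **regions**. At first $D'=D$, $c'=c$ and $\Phi=\emptyset$.

There are $n-1$ stages. A stage takes a region $R$ not containing $r_0$ that has the fewest original nodes. Let $z$ be the root of $R$ in $\Phi$, and let $\operatorname{dist}(v)$ be the $c'$-distance from $v$ to $z$. Put
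$$\beta:=\min\{\operatorname{dist}(v):v\notin R\},\qquad p(v):=\max(0,\beta-\operatorname{dist}(v)).$$
The triangle inequality gives
$$c'(uv)\ge p(v)-p(u)\quad\text{for every edge }uv. \tag{5.1}$$

A backward search from $z$, described in Section 5.2, supplies a set $Z_0\subseteq R$ containing $z$. This set contains every block with $\operatorname{dist}<\beta$ and only blocks with $\operatorname{dist}\le\beta$. The search also supplies a tree of shortest paths from these blocks to $z$ within $Z_0$, and an edge $a=uv$ with $u\notin R$, $v\in Z_0$ and $c'(a)=p(v)$.

Let $Z$ consist of $Z_0$ and all its ancestors in $\Phi$. Each added block has distance exactly $\beta$. We join it to the tree of shortest paths by the edge of $\Phi$ through which it was added. Thus each $v\in Z$ has a stored path to $z$ within $Z$, of cost $\operatorname{dist}(v)=\beta-p(v)$.

Now contract $Z$ to a new block, and subtract $p(v)$ from the cost of every edge entering $Z$ at $v$. Costs stay non-negative by (5.1), since $p$ vanishes outside $Z$. The edge $a$ gets cost 0. Add it to $\Phi$, thereby joining $R$ to another region.

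**Lemma 5.1.** *A stage lowers the minimum cost of an $r_0$-arborescence by exactly $\beta$.*

**Proof.** Take an arborescence of the contracted digraph, and let it enter $Z$ at $v$. Add the stored path from $v$ to $z$. Give each remaining block of $Z$ its entering edge from $\Phi$, which lies within $Z$. We obtain an arborescence of $D'$, and the cost has grown by $p(v)+(\beta-p(v))=\beta$.

Conversely, let $F$ be an arborescence of $D'$. Its edges not spanned by $Z$ contain an arborescence of the contracted digraph. Let $uv$ be the last edge entering $Z$ on the path of $F$ from $r_0$ to $z$. The stage lowers its cost by $p(v)$. It also removes the rest of this path, which costs at least $\beta-p(v)$. ■

After the last stage, $\Phi$ is an arborescence of cost 0. Undoing the stages as in the lemma yields a cheapest $r_0$-arborescence of $D$. Its cost is the sum of the numbers $\beta$.

The stages also define a dual solution $y$, which we never list. For each stage and each $\theta\in[0,\beta)$, take the union of the blocks with $p>\theta$. Let $y(X)$ be the total length, over all stages, of the intervals of $\theta$ for which this union is $X$. The support of $y$ is laminar, and its total value is the sum of the numbers $\beta$.

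To check feasibility, consider an edge $uv$. Until a stage unites $u$ and $v$, the value given to sets entered by $uv$ equals the amount subtracted from its cost. In the uniting stage, this value is at most the current cost, by (5.1). Later stages contribute nothing. So $y$ is an optimal dual solution.

### 5.2. Complexity

**Theorem 5.2.** *A cheapest $r_0$-arborescence for real costs can be found by an always correct randomized algorithm in expected time*
$$O\big(m\log\log n+n\log^{4/5}n\,(\log\log n)^4\big).$$
*For non-negative costs, the algorithm also represents an optimal dual solution $y$ with laminar support, in such a way that $\sum[y(X):v\in X,\ u\notin X]$ can be computed in $O(\log\log n)$ time for any two nodes $u$ and $v$.*

**Proof.** When an original node lies in the chosen region, its region at least doubles or joins the region of $r_0$. So this happens at most $\lambda+1$ times. The blocks of all stages therefore form a forest of depth at most $\lambda+1$ with fewer than $2n$ nodes. Blocks and regions are maintained by union–find [22], and regions are kept in buckets by size.

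*Storing the edges.* The edges entering a block are kept in **runs**. A run is a list sorted by current cost and then by edge number, with one offset for all its costs. Let $h:=\lceil2\log_2\lambda\rceil$. Initially each edge is a run of class 0. Whenever a block has two runs of the same class $i<h$, they are merged into a run of class $i+1$. A run keeps its class when it loses edges.

At most $m/2^i$ runs of class $i$ are ever formed, so merging takes $O(m\log\lambda)$ time. Each block has at most $h$ runs of class less than $h$. A run of class $h$ takes part in at most $\lambda+1$ contractions. Hence the number of runs belonging to the blocks of $Z$, summed over all stages, is
$$O(n\log\lambda+m/\lambda). \tag{5.2}$$
A contraction changes only the offsets of these runs before merging them.

Runs may contain loops. A loop whose cost becomes negative is at the front of its run, and we delete it there. We may also delete an edge that is parallel to an earlier edge of its run. The two edges receive the same reductions from then on, so no distance is affected. The edges of $\Phi$ are stored separately.

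*The search.* Let the nodes of $H$ be the runs, with one empty run for $r_0$. The runs of a block are chained by edges of length 0, which come first in their lists. An edge $uv$ in a run gives an edge of length $c'(uv)$ from that run to the first run of $u$. The source is the first run of $z$. The terminals are the first runs of the blocks outside $R$, and their lists are ignored.

The digraph $H$ need not be built, since an edge can be read with $O(1)$ union–find operations. Apply Theorem 3.1, and let $Z_0$ consist of the blocks whose first runs lie in $U$. The first coordinate of $d(\tau)$ is $\beta$. Since a path to $z$ that visits a block outside $R$ costs at least $\beta$, the search supplies everything required in Section 5.1.

All runs in $U$ belong to blocks of $Z_0$, so the sizes $|U|$ sum to at most (5.2). After the contraction, every redundant edge of a run is parallel to an earlier edge of that run, with at most one exception caused by the chaining edge. We go through the parts of the runs that were read and delete these parallel edges. The exception can occur only for a run in $U$. So the numbers of redundant edges read sum to $O(m+n\log\lambda)$. Applying Theorem 3.1 to each stage, conditionally on the earlier stages, gives the stated expected time.

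*Undoing the stages.* We proceed as in [2]. When an edge is chosen to enter a block, walk in the forest from its original head up to that block. This identifies the point of entry for every block on the way. Each block is entered by only one chosen edge, so the total time is $O(n)$.

*The dual solution.* For a block $X$, let $p(X)$ be its value in the stage that absorbs it, or 0 if there is no such stage. Let $\pi(X)$ be the sum of $p$ over $X$ and its ancestors in the forest. The sets containing $v$ have total $y$-value $\pi(v)$.

Let $X_u$ be the highest block containing $u$ but not $v$, and define $X_v$ symmetrically. The sets containing both nodes have total value $\min(\pi(X_u),\pi(X_v))$. Store the $2^i$-th ancestors of every block for all $i$. Then $X_u$ and $X_v$ can be found in $O(\log\lambda)$ time. ■

## 6. Solution to the inverse arborescence problem

We reduce the covering of $\mathcal F_0$ to one arborescence problem. An edge $uv$ is allowed to start at any node of the path between $u$ and $v$ in the tree $F_0$. Such shortened edges are known as shadows in tree augmentation, where the use of arborescences goes back to Frederickson and JáJá [13].

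Apply Theorem 2.3 to $F_0$. The digraph $D^+$ has the nodes of $V$, which stand for the singletons, and one node $x$ for each further set $V_x$ of the sequence. Each new node is entered by edges of cost 0 from the two sets whose union it is. For each edge $a=uv$ of $D$, write the path of $F_0$ between $u$ and $v$ as a union of $O(1)$ sets $V_x$. For each of them add an edge $xv$ of cost $w_0(a)$, called a **copy** of $a$, unless it would be a loop.

The digraph $D^+$ has $O(n\log\lambda)$ nodes and $O(m+n\log\lambda)$ edges. The copies of the edges of $F_0$ ensure that every node is reachable from $r_0$.

Let $F^+$ be a cheapest $r_0$-arborescence of $D^+$, and let $y^+$ be an optimal dual solution with laminar support. Let $L$ consist of the edges of $D$ that have a copy in $F^+$. For $Z\subseteq V$, put $y(Z):=\sum[y^+(X):X\cap V=Z]$.

**Lemma 6.1.** *The set $L$ covers $\mathcal F_0$. The function $y$ is supported on $\mathcal F_0$, is $w_0$-feasible, and satisfies $\tilde y(\mathcal F_0)=\tilde w_0(L)$.*

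**Proof.** All copies of an edge have the same head, so $\tilde w_0(L)$ is the cost of $F^+$.

Let $Z\in\mathcal F_0$. On a path of $F^+$ from $r_0$ to $Z$, let $v$ be the first node in $Z$, and let $v'$ be the last node of $V$ before $v$. The path enters $v$ by a copy of some edge $uv\in L$, and $v'$ lies on the path of $F_0$ between $u$ and $v$. Since $Z$ spans a subtree and $v'\notin Z$, we have $u\notin Z$. Thus $L$ covers $\mathcal F_0$.

No edge of cost 0 enters a set $X$ with $y^+(X)>0$. Hence
$$x\in X\quad\text{implies}\quad V_x\subseteq X. \tag{6.1}$$
In particular $X\cap V\ne\emptyset$. Define $y'$ on $\mathcal F_0$ by adding $y^+(X)$ to the value of every component of the forest that $F_0$ induces on $X\cap V$.

We show that $y'$ is $w_0$-feasible. An edge $a=uv$ enters a component arising from $X$ only if $v\in X$ and $X$ does not contain the whole path between $u$ and $v$. It then enters just one such component. These sets $X$ form a chain, by laminarity. If there are any, the largest misses a node of the path. This node lies in one of the sets $V_x$ used for $a$. By (6.1), no member of the chain contains $x$. So the copy $xv$ enters all of them, and their values sum to at most $w_0(a)$.

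Consequently
$$\tilde w_0(L)\ \ge\ \tilde y'(\mathcal F_0)\ \ge\ \sum_X y^+(X)\ =\ \tilde w_0(L).$$
Equality shows that every set $X\cap V$ has just one component. Therefore $y'=y$. ■

**Theorem 6.2.** *For a real cost-function $w_0\ge0$, an optimal solution $w^*$ of the inverse arborescence problem can be found by an always correct randomized algorithm in expected time*
$$O\big(m\log\log n+n\log^{4/5}n\,(\log\log n)^5\big).$$
*The algorithm also finds a cover $L$ of $\mathcal F_0$ for which $\tilde w_0(F_0)-\tilde w_0(L)$ equals the minimum deviation.*

**Proof.** Apply Theorem 5.2 to $D^+$. By Lemma 6.1 and Theorem 2.1, an optimal solution is obtained by keeping $w_0$ outside $F_0$ and putting
$$w^*(uv):=\sum[y^+(X):v\in X,\ u\notin X]\qquad(uv\in F_0).$$
The second part of Theorem 5.2 computes these $n-1$ numbers. ■

**Remark 6.3.** The dual solution has to remain implicit. Take nodes $r_0,z,v_1,\dots,v_{n-2}$ and distinct numbers $x_i\in(0,1)$. Give the edges $r_0z$, $zv_i$, $v_iz$ and $r_0v_i$ the costs $1$, $0$, $x_i$ and $1-x_i$, respectively.

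The optimum is 1, and every set of positive dual value contains $z$. In an optimal dual solution, the sets containing $v_i$ have total value exactly $1-x_i$. A laminar support is therefore a chain that reveals the order of the numbers $x_i$. Listing it takes $\Omega(n\log n)$ comparisons, even in expectation. The same holds for $\mathcal F_0$ with $F_0=\{r_0z,zv_1,\dots,zv_{n-2}\}$. So no implementation of the two-phase greedy algorithm that lists its sets can achieve (1.1).

**Remark 6.4.** We do not know whether (1.1) can be attained deterministically, and we do not claim that the exponent $4/5$ is best possible. Removing the factor $\log\log n$ from the first term would extend the improvement over [16] to every $m=o(n\log n)$. Our method sorts lists of polylogarithmic length and does not reach that far.
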